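# A Short Proof of a Central Limit Theorem for Local Polynomial Backfitting Estimators

Claude

*Autonomous unpublished manuscript*

Wand (1999, *J. Multivariate Anal.* **70**, 57–65) showed that local polynomial backfitting estimators of the components of an additive model are asymptotically normal and independent. His argument relies on entrywise expansions of inverse matrices established elsewhere. We give a short, self-contained proof that needs no such expansion. It rests on the fact that the smoother for one predictor acts on step functions of another almost as an orthogonal projection. Besides regularity and moment conditions, we require interior evaluation points, no concurvity in the population, and bandwidths of a common order $h\to0$ with $nh$ at least a large multiple of $\log n$. If the conditional variance is unbounded, $nh^2$ must also stay away from zero. An example shows that the logarithm cannot be dropped.

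AMS subject classifications: primary 62G08; secondary 62E20.

Key words and phrases: additive models; asymptotic normality; concurvity; kernel smoothing; projections.

## 1. INTRODUCTION

In an additive model each predictor contributes its own curve to the mean response, as in

$$E(\texttt{yield}\mid\texttt{rain},\texttt{temperature})=\alpha+m_1(\texttt{rain})+m_2(\texttt{temperature}).$$

The curves are commonly estimated by *backfitting*, in which each is obtained by smoothing the residuals left by the others (Buja, Hastie, and Tibshirani, 1989; Hastie and Tibshirani, 1990).

For local polynomial smoothers, Opsomer and Ruppert (1997) and Opsomer (2000) found the asymptotic bias and variance, and Wand (1999) obtained a joint central limit theorem. Wand's proof imports from those authors a recursion over the predictors and an entrywise expansion of an inverse matrix. Their bivariate theory assumes that the design densities satisfy $\sup|f/(f_1f_2)-1|<1$, a restriction discussed by Xia (2009). The proof also imports a univariate expansion from Ruppert and Wand (1994).

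Here we replace all of this by a bound on the norm of the inverse. The bound follows from a few lines of least squares geometry once the smoothers have been compared with projections onto step functions. Elementary second moment calculations then reduce the estimator to a sum of independent terms. Apart from textbook facts, the only result quoted is the matrix Bernstein inequality, and Chebyshev's inequality can replace it when $nh^2\to\infty$.

The statement in Wand (1999) needs some qualification to be correct. We prove it at interior points, in the absence of concurvity, for $nh\geqslant C_0\log n$, provided that the conditional variance is bounded or $nh^2$ stays away from zero. Remarks 2–4 compare the hypotheses and identify two borderline cases that we do not settle.

Related theory exists for *smooth* backfitting, a different estimator that is an exact projection (Mammen, Linton, and Nielsen, 1999; Hiabu, Mammen, and Meyer, 2022). Lee, Mammen, and Park (2010) carried that analysis over to ordinary local constant backfitting with bandwidths of order $n^{-1/5}$. Two of our ingredients are borrowed. The lower bound for the norm of an additive function goes back to Stone (1985), and its derivation from compactness to Breiman and Friedman (1985) and Bickel, Klaassen, Ritov, and Wellner (1993, Appendix A.4). Transferring such bounds to the sample by matrix concentration is familiar from series estimation, for example in Wahl (2014).

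The estimators are defined in Section 2 and the theorem is stated in Section 3. The assumptions and the proof are in the Appendix.

## 2. LOCAL POLYNOMIAL BACKFITTING ESTIMATORS

We observe independent and identically distributed pairs $(X_i,Y_i)$, $1\leqslant i\leqslant n$, with $X_i=(X_{1i},\dots,X_{di})$ and

$$Y_i=\alpha+\sum_{j=1}^d m_j(X_{ji})+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad E\,m_j(X_{ji})=0.$$

Let $F$ be the law of $X_1$ and $F_n$ the empirical law of the design. The density of $F$ is $f$, its univariate and bivariate marginals are $f_j$ and $f_{jk}$, and $D_j$ is the support of $f_j$.

It is useful to define the smoothers for any probability measure $\nu$ on $D_1\times\dots\times D_d$. A function on $D_j$ is regarded as a function of the $j$th coordinate of $s=(s_1,\dots,s_d)$. With kernel $K$, bandwidth $h_j$ and $z(u)=(1,u,\dots,u^p)^{\mathsf T}$, put

$$G_j(t)=h_j^{-1}\int (zz^{\mathsf T}K)\Big(\frac{s_j-t}{h_j}\Big)\,\nu(ds),\qquad
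w_j(t,t')=h_j^{-1}e_1^{\mathsf T}G_j(t)^{-1}(zK)\Big(\frac{t'-t}{h_j}\Big),$$

where $e_i$ denotes the $i$th coordinate vector. The $p$th degree local polynomial smoother is

$$(S_jy)(t)=\int w_j(t,s_j)\,y(s)\,\nu(ds),\qquad t\in D_j. \tag{1}$$

It reproduces polynomials in $s_j$ of degree at most $p$. Let $Qy=y-\int y\,d\nu$ and $S_j^*=QS_j$, and define $M$ on $L^2(\nu)^d$ by

$$(Mg)_j=g_j+S_j^*\sum_{k\ne j}g_k .$$

When $\nu=F_n$ we have $L^2(\nu)=\mathbb R^n$, and $S_j$ is the usual smoother matrix. The backfitting estimators solve

$$\hat m_j=S_j^*\Big(Y-\sum_{k\ne j}\hat m_k\Big),\qquad 1\leqslant j\leqslant d. \tag{2}$$

At the design points they equal $M^{-1}(S_1^*Y,\dots,S_d^*Y)$, which is the definition adopted by Wand (1999). The right side of (2) extends them to all of $D_j$. Convergence of the iterative algorithm for solving (2) is a separate question and is not considered here.

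## 3. CENTRAL LIMIT THEOREM

Write $v(s)=\operatorname{Var}(Y_1\mid X_1=s)$, and let $a_j(t)=f_j(t)E(\varepsilon_1^2\mid X_{j1}=t)$ be the integral of $vf$ over all coordinates but the $j$th. Set $h=\min_jh_j$ and

$$N_p=\int zz^{\mathsf T}K,\qquad K_p(u)=e_1^{\mathsf T}N_p^{-1}z(u)K(u).$$

By Cramer's rule, $K_p$ is the equivalent kernel of Ruppert and Wand (1994).

**THEOREM 1.** *Let $x_j$ be an interior point of $D_j$, $1\leqslant j\leqslant d$. Assume the regularity conditions (A.1)–(A.5) and the no-concurvity condition (A.6) of the Appendix, and suppose that $v$ is bounded or $\liminf nh^2>0$. There is a constant $C_0$, depending only on $f$, $K$, $p$ and the limiting bandwidth ratios, for which the following holds. If $nh\geqslant C_0\log n$ for all large $n$, then (2) has a unique solution with probability tending to one, and there are non-random $b_j=O(h_j^{p+1})$ such that*

$$\Big[(nh_j)^{1/2}\{\hat m_j(x_j)-m_j(x_j)-b_j\}\Big]_{1\leqslant j\leqslant d}\ \xrightarrow[D]{}\ N\Big(0,\ \operatorname*{diag}_{1\leqslant j\leqslant d}\Big\{\Big(\int K_p^2\Big)\frac{a_j(x_j)}{f_j(x_j)^2}\Big\}\Big).$$

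*Remark 1.* This is the conclusion of Theorem 1 of Wand (1999), for every $d$ and $p$, with heteroskedastic errors, and however slowly $h$ tends to zero. The number $b_j$ is the error at $x_j$ of the solution of (2) with $\nu=F$ and no noise.

*Remark 2.* Wand allows any point of the support and asks only that the conditional moment in (A.1) be finite. Neither can be taken literally.

At an endpoint our proof goes through with $N_p$ and $\int K_p^2$ computed over a half-line. For $p=0$ and symmetric $K$ this doubles the variance.

As for the moment, let $\pi(t)=e^{-1/|t-x_1|}$ for $t\ne x_1$ and $\pi(x_1)=1$. Given $X_i$, let $\varepsilon_i=\pm\pi(X_{1i})^{-1/2}$ with probability $\pi(X_{1i})/2$ each, and $\varepsilon_i=0$ otherwise. Then $v\equiv1$ and all conditional moments are finite. Yet for $h_1=n^{-1/5}$, with probability tending to one, every error receiving weight at $x_1$ is zero. By (11) and (12) below, the first coordinate of the limit is then degenerate.

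*Remark 3.* Wand assumes only $nh\to\infty$, but the estimator need not then exist. Take $F$ uniform on the unit square, $K$ a density on $[-1,1]$ with $K(0)>0$, and $h_1=h_2=h$ with $nh\leqslant\frac15\log n$. Let $L$ count the design points in $[h,1-h]^2$ that have no other design point within $h$ in either coordinate. Then $EL\sim ne^{-4nh}\to\infty$. Splitting pairs according to whether they are $2h$ apart in both coordinates gives

$$EL(L-1)\leqslant n^2e^{-8nh}\{1+o(1)+O(he^{4nh})\}\sim(EL)^2 .$$

So such a point $X_i$ exists with probability tending to one. If $p\geqslant1$, then $G_j(X_{ji})$ is singular. If $p=0$, then $S_1e_i=S_2e_i=e_i$, and $M$ annihilates $(Qe_i,-Qe_i)$. Our lower bound on $h$ is therefore sharp up to the constant.

*Remark 4.* We do not settle the case of $nh$ between $\frac15\log n$ and $C_0\log n$, or that of unbounded $v$ with $\liminf nh^2=0$. Both involve $nh^2\to0$, where the earlier argument does not apply either. Equation (4) of Wand (1999) would make all entries of $S_1^*S_2^*$ of order $n^{-1}$, whereas for $p=0$ and $K$ as in Remark 3 a typical diagonal entry has order at least $(nh)^{-2}$.

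## APPENDIX

*Assumptions.*

(A.1) $EY_1^2<\infty$. For some $\delta>0$ and each $j$, $E(|Y_1|^{2+\delta}\mid X_{j1}=t)$ is bounded for $t$ near $x_j$, and $a_j$ is continuous at $x_j$.

(A.2) Each $m_j$ has a bounded derivative of order $p+1$ on $D_j$.

(A.3) Each $D_j$ is a finite union of nondegenerate compact intervals, on which $f_j$ is continuous and positive. The $f_{jk}$, $j\ne k$, are bounded.

(A.4) $K$ is continuous with compact support, and $\int_Hzz^{\mathsf T}K$ is nonsingular for every closed half-line $H$ containing $0$.

(A.5) $h_j\to0$, and each ratio $h_j/h_k$ has a finite positive limit.

(A.6) If $u_j\in L^2(f_j)$ have mean zero and $\sum_ju_j(X_{j1})=0$ almost surely, then every $u_j$ is zero.

Several of these conditions spell out what Wand (1999) leaves implicit. Continuity of $a_j$ gives a meaning to its value at a point. The form of $D_j$ and the nonsingularity in (A.4) keep the local fits well defined, and (A.4) holds for any continuous, compactly supported, symmetric density. Condition (A.6) is the population form of the absence of concurvity assumed in Section 2 of that paper. It holds whenever $f>0$ almost everywhere on a connected open set of full probability, since each $u_j$ is then locally constant. We need neither the conditions on sign changes nor continuity or positivity of the $f_{jk}$.

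*Proof of Theorem 1.* After rescaling $K$ and the bandwidths we may suppose that $K$ vanishes outside $[-1,1]$. The $j$th *window* at $t$ is $\{s:|s_j-t|\leqslant h_j\}$. Inner products, norms and adjoints refer to $L^2(\nu)$ or $L^2(\nu)^d$, and an index $F$ indicates that $\nu=F$.

Let $0<\eta<1/2$. Cut each $D_j$ into bins with lengths between $\eta h/2$ and $\eta h$, and let $\bar t$ be the midpoint of the bin containing $t$. Let $V_j$ be the space of functions of $s_j$ that are constant on bins, and $P_j$ the orthogonal projection onto $V_j$. Call $\nu$ *regular* if

$$|\langle u,u'\rangle-\langle u,u'\rangle_F|\leqslant\eta\|u\|_F\|u'\|_F\qquad(u\in V_j,\ u'\in V_k,\ 1\leqslant j,k\leqslant d). \tag{3}$$

Clearly $F$ is regular.

In Steps 1–3, $\nu$ is any regular measure, $\eta$ is small and $n$ is large. The positive constants $c$ and $C$ do not depend on $\eta$, $n$ or $\nu$. We write $\tau$ for any bound, uniform in $\nu$, with $\lim_{\eta\to0}\limsup_n\tau=0$, and $A\approx B$ for $\|A-B\|\leqslant\tau$.

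*Step 1: One predictor.* By (3), the $\nu$-mass of each bin is within a factor $1\pm\eta$ of its $F$-mass. In particular, an interval of length $4h_j$ has mass at most $Ch$. In the integral defining $G_j(t)$, replace $s_j$ by $\bar s_j$, then $\nu$ by $F$, and then $\bar s_j$ by $s_j$. Uniform continuity of $zz^{\mathsf T}K$ and $f_j$ gives

$$G_j(t)\approx f_j(t)\int_{(D_j-t)/h_j}zz^{\mathsf T}K\qquad\text{uniformly in }t\in D_j.$$

By (A.3) and (A.4), the right side stays in a fixed compact set of nonsingular matrices. Hence

$$\|G_j(t)^{-1}\|\leqslant C,\qquad |w_j(t,t')|\leqslant Ch^{-1}1\{|t-t'|\leqslant h_j\}. \tag{4}$$

The Cauchy–Schwarz inequality now yields

$$\sup|S_jy|+\sup|S_j^{\mathsf T}y|\leqslant Ch^{-1/2}\|y\|. \tag{5}$$

By (4) and polynomial reproduction, $\sup|S_j\phi-\phi|\to0$ for each continuous $\phi$ on $D_j$, and $\sup|S_jm_j-m_j|\leqslant Ch^{p+1}$.

Uniform continuity also gives $G_j(t)\approx G_j(\bar t)$, so that

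$$|w_j(t,t')-w_j(\bar t,\bar t')|\leqslant\tau h^{-1}1\{|t-t'|\leqslant2h_j\}.$$

The norm of an integral operator is at most the largest absolute row or column integral of its kernel. Thus $\|S_j\|\leqslant C$, and $S_j$ is within $\tau$ of the operator with kernel $w_j(\bar t,\bar s_j)$. That operator is unchanged by multiplication by $P_j$ on either side, so

$$P_jS_j\approx S_j\approx S_jP_j. \tag{6}$$

*Step 2: Two predictors.* We claim that

$$S_jP_k\approx P_jP_k\qquad(j\ne k). \tag{7}$$

Let $T_{jk}:L^2(f_k)\to L^2(f_j)$ be conditional expectation under $F$. Its kernel $f_{jk}/(f_jf_k)$ is bounded, so it is compact. The image of the unit ball is therefore covered by finitely many balls of radius $\eta$ whose centres are continuous functions, chosen independently of $n$.

Take $g\in V_k$ with $\|g\|_F\leqslant1$, and a centre $\phi$ with $\|T_{jk}g-\phi\|_F\leqslant\eta$. For large $n$ the step function $\bar\phi(t)=\phi(\bar t)$ is uniformly within $\eta$ of $\phi$. For $u\in V_j$, (3) gives

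$$|\langle u,g-\bar\phi\rangle|\leqslant|\langle u,T_{jk}g-\bar\phi\rangle_F|+C\eta\|u\|_F\leqslant C\eta\|u\|.$$

Hence $P_jg\approx\bar\phi\approx\phi$. By Step 1,

$$S_jg\approx S_jP_jg\approx S_j\phi\approx\phi\approx P_jg,$$

uniformly in $g$ because there are only finitely many $\phi$. Since the two norms are equivalent on $V_k$, this proves (7).

*Step 3: The inverse.* For mean-zero $u_j\in L^2(f_j)$, the quantity $\|\sum_ju_j\|_F^2$ is the quadratic form of the identity plus a compact self-adjoint operator, whose off-diagonal blocks are the $T_{jk}$. By (A.6) the form vanishes only at zero, so by the spectral theorem it is at least $c\sum_j\|u_j\|_F^2$. If instead $u_j\in V_j$ has $\nu$-mean zero, (3) bounds its $F$-mean by $\eta\|u_j\|_F$. Applying (3) once more, we get for such $u_j$

$$\Big\|\sum_ju_j\Big\|^2\geqslant c\sum_j\|u_j\|^2. \tag{8}$$

Given $g\in L^2(\nu)^d$, write $y\simeq y'$ if $\|y-y'\|\leqslant C\|Mg\|+\tau\|g\|$. As $V_j$ contains the constants, $\Pi_j=QP_j=P_jQ$ is an orthogonal projection. Put $u_j=\Pi_jg_j$ and $U=\sum_ju_j$. By (6), $(I-\Pi_j)S_j^*\approx0$, so applying $I-\Pi_j$ to $(Mg)_j$ shows that $g_j\simeq u_j$. Then (7) gives

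$$\Pi_jU=u_j+QP_j\sum_{k\ne j}u_k\simeq u_j+S_j^*\sum_{k\ne j}u_k\simeq(Mg)_j\simeq0 .$$

By (8),

$$c\sum_j\|u_j\|^2\leqslant\|U\|^2=\sum_j\langle u_j,\Pi_jU\rangle,$$

so $u_j\simeq0$. Therefore $\|g\|\leqslant C\|Mg\|+\tau\|g\|$.

We now fix $\eta$ so small that $\tau\leqslant1/2$ for large $n$; later constants may depend on it. The $S_j$ have bounded kernels, so $M-I$ is compact. By the Fredholm alternative $M$ is invertible, and

$$\|M^{-1}\|\leqslant C. \tag{9}$$

*Step 4: The sample is regular.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied with both signs). For independent, mean-zero, symmetric $J\times J$ matrices $Z_i$ with $\|Z_i\|\leqslant R$ and $\|\sum_iEZ_i^2\|\leqslant\sigma^2$, it states that

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\geqslant\theta\Big)\leqslant2J\exp\Big(-\frac{\theta^2/2}{\sigma^2+R\theta/3}\Big),\qquad\theta>0.$$

Let the vector $\psi(s)$ list the indicators of all bins of all predictors, each divided by the square root of its $F$-mass. Both $|\psi|^2$ and the dimension $J$ are at most $R=C/h$. The nonnegative definite matrix $\Sigma=E(\psi\psi^{\mathsf T})(X_1)$ has $d$ identity blocks on its diagonal, so $\|\Sigma\|\leqslant d$. For $Z_i=(\psi\psi^{\mathsf T})(X_i)-\Sigma$ we then have $\|Z_i\|\leqslant R$ and $\|EZ_i^2\|\leqslant dR$.

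The measure $F_n$ satisfies (3) whenever $\|\sum_iZ_i\|\leqslant n\eta$. This fails with probability at most $Ch^{-1}e^{-cnh}$, which tends to zero if $nh\geqslant C_0\log n$ with $C_0=2/c$. (When $nh^2\to\infty$ it suffices to note that the Frobenius norm of $n^{-1}\sum_iZ_i$ has mean square at most $R^2/n$.)

From now on $\nu=F_n$, and we work on the event that it is regular, which depends only on the design. By (9), the estimator exists and is unique. By linearity $\hat m_j=\hat m_j^{\rm sig}+\hat m_j^{\rm err}$, where the two parts solve (2) with $Y-\varepsilon$ and $\varepsilon$, respectively, in place of $Y$.

*Step 5: The signal.* By Step 1 and (9) for $\nu=F$, the system $(M^F\gamma)_j=Q^F(S_j^Fm_j-m_j)$ has a non-random solution with $\|\gamma\|_F\leqslant Ch^{p+1}$. With $r_j=m_j-\sum_{k\ne j}\gamma_k$ the system reads

$$m_j+\gamma_j=Q^FS_j^Fr_j, \tag{10}$$

which defines $\gamma_j$ at every point of $D_j$. Since $f_{jk}\leqslant Cf_k$, (4) gives $\sup|S_j^F\gamma_k|\leqslant C\|\gamma_k\|_F$ for $k\ne j$. Hence $\sup|\gamma_j|\leqslant Ch^{p+1}$, and we set $b_j=\gamma_j(x_j)$.

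Put $\beta_j=S_jr_j-S_j^Fr_j$. Let $q_t$ be the local polynomial fitted to $r_j$ at $t$ under $F$, so that $q_t(t)=(S_j^Fr_j)(t)$. In the window at $t$, the function $r_j$ is within $Ch^{p+1}$ of the Taylor polynomial of $m_j$, which the fit reproduces. So by (4), $|r_j-q_t|\leqslant Ch^{p+1}$ there. Since $S_j$ reproduces $q_t$,

$$\beta_j(t)=e_1^{\mathsf T}G_j(t)^{-1}\cdot\frac1{nh_j}\sum_{i=1}^n(zK)\Big(\frac{X_{ji}-t}{h_j}\Big)\{r_j(X_i)-q_t(X_{ji})\}.$$

The summands are independent and have mean zero, by the normal equations for $q_t$. They are bounded by $Ch^{p+1}$ and are nonzero with probability at most $Ch$. The normalized sum therefore has mean square at most $Ch^{2p+2}/(nh)$. The same bound holds at $t=X_{jl}$, as we see by conditioning on $X_l$ and bounding the $l$th term separately. Thus

$$|\beta_j(x_j)|+\|\beta_j\|=O_P\{h^{p+1}(nh)^{-1/2}\}.$$

Let $g_j=\hat m_j^{\rm sig}-Q(m_j+\gamma_j)$. As $S_j^*$ annihilates constants, (2) and (10) give

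$$g_j=Q\beta_j-S_j^*\sum_{k\ne j}g_k\quad\text{on }D_j.$$

By (9), $\|g\|\leqslant C\|\beta\|$. Then by (5),

$$|g_j(x_j)|\leqslant|\beta_j(x_j)|+Ch^{-1/2}\|\beta\|=o_P\{(nh)^{-1/2}\}.$$

The bounded function $m_j+\gamma_j$ has $F$-mean zero, so its sample mean is $O_P(n^{-1/2})$. Consequently

$$\hat m_j^{\rm sig}(x_j)=m_j(x_j)+b_j+o_P\{(nh)^{-1/2}\}. \tag{11}$$

*Step 6: The noise.* Define matrices $A_j$ by $A_j\varepsilon=\varepsilon-\sum_{k\ne j}\hat m_k^{\rm err}$. They depend only on the design, and $\|A_j\|\leqslant C$ by (9). Put $\ell_j=w_j(x_j,\cdot)$, so that $Q\ell_j=\ell_j-1$. Using $\hat m_k^{\rm err}=QS_kA_k\varepsilon$, first for $k=j$ and then for $k\ne j$, we obtain

$$\hat m_j^{\rm err}(x_j)=\langle\ell_j,\varepsilon\rangle-\langle\rho,\varepsilon\rangle,\qquad
\rho=A_j^{\mathsf T}S_j^{\mathsf T}1+\sum_{k\ne j}A_k^{\mathsf T}S_k^{\mathsf T}(\ell_j-1).$$

Let $\Lambda$ count the triples $(k,i,l)$, with $k\ne j$ and $i=l$ allowed, such that $X_i$ and $X_l$ lie in the $j$th window at $x_j$ and $|X_{ki}-X_{kl}|\leqslant2h_k$. Since the bivariate densities are bounded, $E\Lambda\leqslant C(nh+n^2h^3)$. By (4), the kernel of $S_kS_k^{\mathsf T}$ is bounded by $Ch^{-1}1\{|t-t'|\leqslant2h_k\}$, whence $\|S_k^{\mathsf T}\ell_j\|^2\leqslant C\Lambda/(n^2h^3)$. Therefore

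$$\|\rho\|^2\leqslant C\lambda,\qquad\text{where }\lambda=1+\Lambda/(n^2h^3)=O_P\{1+(nh^2)^{-1}\}.$$

Given the design, $(nh)^{1/2}\langle\rho,\varepsilon\rangle$ has mean zero and variance $h\langle\rho^2,v\rangle$. If $v$ is bounded, this variance is $O_P\{h+(nh)^{-1}\}=o_P(1)$.

If $v$ is unbounded, then $\lambda=O_P(1)$ by hypothesis. At most $\Lambda^{1/2}$ points of the window have $k$th coordinate within $h_k$ of any given value, so $\sup|S_k^{\mathsf T}\ell_j|\leqslant C\Lambda^{1/2}/(nh^2)$. Also, because $\hat m^{\rm err}=M^{-1}(QS_1\varepsilon,\dots,QS_d\varepsilon)$, each $A_k^{\mathsf T}y-y$ has the form $\sum_lS_l^{\mathsf T}y_l$ with $\|y_l\|\leqslant C\|y\|$. Together with (5), these facts give $\sup\rho^2\leqslant C\lambda/h$. Splitting at $v=h^{-1/2}$ and using $Ev(X_1)<\infty$, we find

$$h\langle\rho^2,v\rangle\leqslant C\lambda\big\{h^{1/2}+\langle v,1\{v>h^{-1/2}\}\rangle\big\}=o_P(1).$$

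In either case,

$$\hat m_j^{\rm err}(x_j)=\langle\ell_j,\varepsilon\rangle+o_P\{(nh)^{-1/2}\}. \tag{12}$$

*Step 7: The limit.* As $x_j$ is interior, Chebyshev's inequality gives $G_j(x_j)\to f_j(x_j)N_p$ in probability. The vector $(nh_j)^{-1/2}\sum_i(zK)\{(X_{ji}-x_j)/h_j\}\varepsilon_i$ has bounded second moment, so

$$(nh_j)^{1/2}\langle\ell_j,\varepsilon\rangle=n^{-1/2}\sum_{i=1}^n\xi_{ji}+o_P(1),\qquad
\xi_{ji}=\frac{K_p\{(X_{ji}-x_j)/h_j\}\,\varepsilon_i}{h_j^{1/2}f_j(x_j)}.$$

The vectors $(\xi_{1i},\dots,\xi_{di})$ are independent and identically distributed with mean zero. By (A.1),

$$E\xi_{j1}^2\to\Big(\int K_p^2\Big)\frac{a_j(x_j)}{f_j(x_j)^2},\qquad E|\xi_{j1}|^{2+\delta}=O(h^{-\delta/2}).$$

For $j\ne k$ the product $\xi_{j1}\xi_{k1}$ vanishes outside an event of probability $O(h^2)$. Hölder's inequality then gives $E|\xi_{j1}\xi_{k1}|=O(h^{\delta/(2+\delta)})\to0$. Since $(nh)^{-\delta/2}\to0$, Liapounov's theorem applies to every linear combination of the $d$ sums. With the Cramér–Wold device, (11) and (12), this proves the theorem. ∎
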